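# A signature argument for stable fixed points of expectation propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Heskes and Zoeter that stable fixed points of (damped) expectation propagation in dynamic Bayesian networks are local minima of the Bethe free energy. A function of the messages bounds the free energy from below. Its Hessian equals $D(I-J)$, with $J$ the Jacobian of the updates and $D$ a symmetric matrix of known signature. Stability forces the Hessian to have that same signature, which makes the fixed point a minimum. The argument applies to any exponential family, update order and amount of damping. An explicit network shows that the converse fails.

## 1 INTRODUCTION

A fixed point of a message-passing algorithm can be examined in two ways: dynamically, by asking whether the iteration is stable, and variationally, by asking whether the beliefs minimize a free energy. For loopy belief propagation (Yedidia et al., 2001) and expectation propagation (Minka, 2001b), fixed points are stationary points of a Bethe free energy. Heskes and Zoeter (2002) state that in dynamic Bayesian networks the stable ones are local minima, and that a local minimum may be unstable. This theorem is our subject. Their double-loop algorithm will not be needed.

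Existing arguments are of two kinds. Heskes and Zoeter (2002), and Heskes (2002) for loopy belief propagation, pass to a saddle-point problem and compare the updates with gradient descent-ascent. The sketch by Heskes and Zoeter assumes that stability makes a certain block of a Hessian positive definite, which is not always so (Section 4). The simplest complete proof that we know of is due to Watanabe and Fukumizu (2009, 2011); see Cseke and Heskes (2011) for Gaussian models. It identifies the Jacobian with a weighted edge matrix, relates that matrix to the Hessian of the free energy through an Ihara–Bass determinant formula, and deforms the beliefs until they decouple. It treats parallel updates in families closed under marginalization, so it does not cover the projection step of expectation propagation.

We keep the idea of Watanabe and Fukumizu that eigenvalues cannot change sign along a path of nonsingular matrices. We apply it to the dual energy of Minka (2001a), whose derivatives are known to be the fixed-point conditions (see also Werner, 2010). The path is then a line segment between two matrices, and we need no determinant identity, no inner optimization and no Hessian of the free energy itself. A similar count of eigenvalues appears in Regis (2026), in a study of optimization at the edge of stability.

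Section 2 fixes the notation. The proof for parallel updates, the case considered in the original sketch, occupies Sections 3.2 and 3.3. Section 3.4 extends it to other update orders. Section 4 disproves the converse, and Section 5 carries the argument over to general networks.

## 2 EXPECTATION PROPAGATION

### 2.1 BELIEFS AND MESSAGES

With the evidence absorbed into nonnegative potentials, the posterior of a dynamic Bayesian network is proportional to $\prod_{t=1}^T\psi_t(\mathbf x_{t-1},\mathbf x_t)$, where $T\ge2$ and $\psi_1$ depends on $\mathbf x_1$ only. Integrals include sums over discrete variables.

For $t=1,\dots,T-1$, the one-slice beliefs belong to an exponential family,

$$q^\gamma_t(\mathbf x_t)=e^{\gamma_t^\top\mathbf f(\mathbf x_t)-A(\gamma_t)},\qquad \mathbf g(\gamma_t)\equiv\nabla A(\gamma_t)=\langle\mathbf f\rangle_{q^\gamma_t}.$$

As in the original setting, the link function $\mathbf g$ is invertible. That is, the statistics are not redundant and their covariance $\nabla^2A$ is positive definite. Let $n$ be the total dimension of $\gamma=(\gamma_1,\dots,\gamma_{T-1})$.

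The forward and backward messages have canonical parameters $\alpha_t$ and $\beta_t$, collected in $\theta=(\alpha,\beta)\in\mathbb R^{2n}$. They determine one-slice beliefs through $\gamma=\alpha+\beta$, and two-slice beliefs

$$p^\theta_t=\frac1{Z_t}\,e^{\alpha_{t-1}^\top\mathbf f(\mathbf x_{t-1})}\,\psi_t(\mathbf x_{t-1},\mathbf x_t)\,e^{\beta_t^\top\mathbf f(\mathbf x_t)},\qquad t=1,\dots,T,$$

with $Z_t=Z_t(\alpha_{t-1},\beta_t)$ the normalizer and $\alpha_0=\beta_T=0$. The full updates $\tilde\theta=(\tilde\alpha,\tilde\beta)$ are defined by moment matching:

$$\mathbf g(\tilde\alpha_t+\beta_t)=\langle\mathbf f(\mathbf x_t)\rangle_{p^\theta_t},\qquad \mathbf g(\alpha_t+\tilde\beta_t)=\langle\mathbf f(\mathbf x_t)\rangle_{p^\theta_{t+1}}.\tag{1}$$

A fixed point $\theta^*$ satisfies $\tilde\theta=\theta$. For its stability to make sense, all beliefs must be normalizable in a neighborhood of $\theta^*$, and we assume this throughout. The normalizers and updates are then smooth near $\theta^*$.

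### 2.2 DAMPING AND STABILITY

Let $i$ run over the $2(T-1)$ messages. A damped update is

$$\theta_i^{\rm new}=\theta_i+\epsilon_i(\tilde\theta_i-\theta_i),\qquad 0<\epsilon_i\le1 .$$

A *schedule* partitions the messages into groups and orders the groups. A *sweep* visits each group in turn and updates its members simultaneously. Parallel updating has a single group, and the forward-backward algorithm has one group per message.

As in the earlier work, stability is meant in the linearized sense: $\theta^*$ is *stable* if all eigenvalues of the Jacobian of a sweep at $\theta^*$ lie strictly inside the unit circle. We will only use that this Jacobian has no real eigenvalue $z\ge1$.

## 3 STABLE FIXED POINTS ARE MINIMA

### 3.1 THE FREE ENERGY

The Bethe free energy of two-slice distributions $\hat p_t$ and one-slice beliefs $q=q^\gamma$ is

$$F(\hat p,q)=\sum_{t=1}^T\int\hat p_t\log\frac{\hat p_t}{\psi_t}-\sum_{t=1}^{T-1}\int q_t\log q_t .$$

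We call $(\hat p,q)$ *feasible* if

$$\langle\mathbf f(\mathbf x_t)\rangle_{\hat p_t}=\langle\mathbf f(\mathbf x_t)\rangle_{q_t}=\langle\mathbf f(\mathbf x_t)\rangle_{\hat p_{t+1}},\qquad t=1,\dots,T-1.\tag{2}$$

By (1), the beliefs $(p^*,q^*)$ at a fixed point are feasible.

**Theorem.** *Suppose that $\theta^*$ is stable for some schedule and some step sizes. Then $(p^*,q^*)$ is a strict local minimum of $F$ under the constraints (2): every other feasible $(\hat p,q^\gamma)$ with $\gamma$ in some neighborhood of $\gamma^*$ has a larger free energy. The converse is false: there is a network with a strict local minimum that is an unstable fixed point for all schedules and step sizes.*

The distributions $\hat p_t$ in this statement need not be close to $p_t^*$, nor of any parametric form.

### 3.2 A LOWER BOUND

Consider the dual energy

$$G(\theta)=\sum_{t=1}^{T-1}A(\alpha_t+\beta_t)-\sum_{t=1}^T\log Z_t(\alpha_{t-1},\beta_t).\tag{3}$$

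By (1), its gradient is

$$\frac{\partial G}{\partial\alpha_t}=\mathbf g(\alpha_t+\beta_t)-\mathbf g(\alpha_t+\tilde\beta_t),\qquad\frac{\partial G}{\partial\beta_t}=\mathbf g(\alpha_t+\beta_t)-\mathbf g(\tilde\alpha_t+\beta_t),\tag{4}$$

which vanishes at $\theta^*$. Let $H$ be the Hessian of $G$ at $\theta^*$.

*If $H$ has $n$ positive eigenvalues, then $(p^*,q^*)$ is a strict local minimum of $F$.*

**Proof.** For feasible $(\hat p,q^\gamma)$ and any $\theta$ near $\theta^*$ with $\alpha+\beta=\gamma$,

$$F(\hat p,q^\gamma)=G(\theta)+\sum_{t=1}^T\mathrm{KL}(\hat p_t\,|\,p^\theta_t).\tag{5}$$

Indeed, substitute the definitions of $p_t^\theta$ and $q_t^\gamma$ into $F$. The terms linear in $\mathbf f$ add up to $\sum_t(\alpha_t+\beta_t-\gamma_t)^\top\mathbf g(\gamma_t)=0$ by (2). In particular, $F(p^*,q^*)=G(\theta^*)$.

Let $W$ be an $n$-dimensional subspace on which $H$ is positive definite. Along a direction that leaves $\alpha+\beta$ unchanged, $G$ is concave, since the first sum in (3) is constant and each $\log Z_t$ is convex. So $W$ contains no such direction, and $\theta\mapsto\alpha+\beta$ is an affine bijection from $\theta^*+W$ onto $\mathbb R^n$.

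Given $\gamma$ near $\gamma^*$, use its preimage $\theta\in\theta^*+W$ in (5). Since $\theta^*$ is a strict local minimum of $G$ on $\theta^*+W$,

$$F(\hat p,q^\gamma)\ge G(\theta)\ge G(\theta^*)=F(p^*,q^*).$$

Equality throughout requires $\theta=\theta^*$ and vanishing KL-divergences, that is, $(\hat p,q^\gamma)=(p^*,q^*)$. ∎

### 3.3 COUNTING EIGENVALUES

*If $\theta^*$ is stable under parallel updates with step size $\epsilon$, then $H$ has $n$ positive eigenvalues.*

**Proof.** Let $J=\partial\tilde\theta/\partial\theta$ at $\theta^*$ and $C_t=\nabla^2A(\gamma^*_t)$. The differentials of the two expressions in (4) at $\theta^*$ are $C_t(d\beta_t-d\tilde\beta_t)$ and $C_t(d\alpha_t-d\tilde\alpha_t)$. Hence

$$H=D(I-J),\qquad D=\bigoplus_{t=1}^{T-1}\begin{pmatrix}0&C_t\\C_t&0\end{pmatrix},\tag{6}$$

where block $t$ acts on the pair $\alpha_t,\beta_t$. The eigenvalues of $D$ are those of the $C_t$, taken with both signs, so $n$ are positive and $n$ are negative.

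A sweep has Jacobian $I+\epsilon(J-I)$, so by stability $J$ has no real eigenvalue $\lambda\ge1$. The symmetric matrices

$$(1-s)D+sH=D(I-sJ),\qquad0\le s\le1,$$

are therefore nonsingular. No eigenvalue crosses zero between $s=0$ and $s=1$, so $H$ has as many positive eigenvalues as $D$. ∎

Together with Section 3.2, this proves that stable fixed points of parallel (damped) expectation propagation are local minima.

### 3.4 OTHER UPDATE ORDERS

For a general schedule, only the path from $H$ to $D$ changes.

*If $\theta^*$ is stable for any schedule and step sizes, then $H$ has $n$ positive eigenvalues.*

**Proof.** Split $J$ into blocks $J_{ij}$, one for each pair of messages. For scalar weights $w_{ij}\ge0$, let $J_w$ have blocks $w_{ij}J_{ij}$, and put $H_w=D(I-J_w)$.

We first check that $H_w$ has real eigenvalues. List the messages as $\beta_1,\alpha_1,\beta_2,\alpha_2,\dots$. Each term in (3) couples only neighbors in this list, so $H$ is block tridiagonal. No full update depends on the message that it replaces, so $J_{ii}=0$. By (6), each block of $H_w$ is then a nonnegative multiple $c_{kl}H_{kl}$ of the corresponding block of $H$. If all weights are positive, choose $r_k>0$ with $(r_{k+1}/r_k)^2=c_{k,k+1}/c_{k+1,k}$. The matrix with blocks $(r_k/r_l)c_{kl}H_{kl}$ is symmetric and similar to $H_w$. Zero weights follow by continuity.

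Write $j\prec i$ if message $j$ belongs to an earlier group than message $i$. The linearized sweep $v\mapsto v'$ is defined recursively by

$$v_i'=(1-\epsilon_i)v_i+\epsilon_i\sum_{j\prec i}J_{ij}v_j'+\epsilon_i\sum_{j\not\prec i}J_{ij}v_j .$$

For $z\ge1$, the equation $v'=zv$ is thus equivalent to $v=J_{w(z)}v$, with

$$w_{ij}(z)=\frac{\epsilon_i}{z-1+\epsilon_i}\times\begin{cases}z&\text{if }j\prec i,\\1&\text{otherwise.}\end{cases}$$

By stability, $H_{w(z)}$ is nonsingular for all $z\ge1$. At $z=1$ it equals $H$. As $z\to\infty$, the weights tend to a limit $w(\infty)$ that vanishes unless $j\prec i$. So $J_{w(\infty)}$ is nilpotent, and $H_{sw(\infty)}$ is nonsingular for all $s\in[0,1]$. At $s=0$ it equals $D$.

We have joined $H$ to $D$ by a path of matrices whose eigenvalues are real and nonzero. The number of positive eigenvalues is constant along this path. ∎

This completes the first part of the theorem.

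## 4 AN UNSTABLE MINIMUM

Heskes and Zoeter support the failure of the converse with a quadratic saddle function and a numerical instance. For loopy belief propagation, examples are given by Heskes (2002) and, in the Gaussian case, by Watanabe (2026). The following dynamic Bayesian network can be checked by hand.

Take $T=2$ and $\mathbf x_t\in\{-1,1\}^6$. Let $\mathbf f(\mathbf x)=\mathbf x$, so that beliefs are fully factorized, as in Boyen and Koller (1998). Put

$$u=(1,1,1,1,1,1)^\top,\qquad v=(1,1,1,1,1,-1)^\top.$$

Let $\pi_u$ be the equal mixture of the uniform distribution and the point masses at $u$ and $-u$. It has mean zero and covariance $V_u=\frac13(I+2uu^\top)$. Define $\pi_v$ and $V_v$ likewise.

The prior on $\mathbf x_1$ is $\pi_u$, and the transition sets $\mathbf x_2=\mathbf x_1$. The only evidence is an event that has probability $\pi_v(\mathbf x_2)$ given $\mathbf x_2$. Then $\theta^*=0$ is a fixed point, with $C_1=I$ and, in the order $(\alpha_1,\beta_1)$,

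$$H=\begin{pmatrix}I-V_v&I\\I&I-V_u\end{pmatrix},\qquad J=\begin{pmatrix}0&X\\Y&0\end{pmatrix},$$

where $X=\frac23(uu^\top-I)$ and $Y=\frac23(vv^\top-I)$.

*This fixed point is a strict local minimum of $F$.*

**Proof.** Since $u^\top u=v^\top v=6$ and $u^\top v=4$, the largest eigenvalue of $uu^\top+vv^\top$ is $10$. Hence

$$S\equiv V_u^{-1}+V_v^{-1}=6I-\tfrac6{13}(uu^\top+vv^\top)$$

has smallest eigenvalue $18/13>1$. On the vector $(V_v^{-1}m,V_u^{-1}m)$, the quadratic form $H$ takes the value $m^\top(S^2-S)m$, which is positive for $m\neq0$. So $H$ is positive definite on a subspace of dimension $n=6$, and Section 3.2 applies. ∎

*For every schedule and all step sizes, the Jacobian of a sweep has an eigenvalue outside the closed unit disk.*

**Proof.** On the span of $u$ and $v$, the matrix $(uu^\top-I)(vv^\top-I)$ has trace $16-6-6+2=6$ and determinant $(-5)^2=25$. So $XY$ has the eigenvalue $\mu=\frac49(3+4\mathrm i)$, with $\operatorname{Re}\mu=\frac43>1$. Let $r$ be a corresponding eigenvector.

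Both linearized updates preserve the complex plane of vectors $(\xi r,\eta Yr)$, on which $J$ acts as $(\xi,\eta)\mapsto(\mu\eta,\xi)$. On this plane a sweep has characteristic polynomial

$$P(z)=(z-1+\epsilon_1)(z-1+\epsilon_2)-\epsilon_1\epsilon_2\,\mu z^k,$$

with $k=0$ for parallel updates and $k=1$ for either sequential order. We have $P(1)\ne0$, and the roots $z_1,z_2$ satisfy

$$\frac1{1-z_1}+\frac1{1-z_2}=\frac{P'(1)}{P(1)}=k+\frac{\epsilon_1+\epsilon_2-k\epsilon_1\epsilon_2}{\epsilon_1\epsilon_2\,(1-\mu)} .$$

The last numerator is positive and $\operatorname{Re}(1-\mu)<0$, so the right-hand side has real part less than $1$. But $\operatorname{Re}\frac1{1-z}\ge\frac12$ whenever $|z|\le1$ and $z\neq1$. At least one root must therefore have modulus greater than $1$. ∎

The theorem is now proved in full.

A variant of this network shows why we did not follow the original sketch. That sketch writes $\alpha=(\gamma+\delta)/2$ and $\beta=(\gamma-\delta)/2$, and infers from stability that $\partial^2G/\partial\gamma\,\partial\gamma^\top$ is positive definite. Replace $\pi_v$ by the uniform distribution. Then $Y=0$, so $J$ is nilpotent and $\theta^*=0$ is stable under parallel updates with any step size. Yet the block in question is $I-\frac14(V_u+I)$, which has eigenvalue $-\frac13$ along $u$. Stability does provide a positive subspace $W$, but it need not be the subspace $\delta=0$.

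## 5 DISCUSSION AND CONCLUSIONS

The proof rests on two identities.

1. By (5), *any* way of splitting the beliefs into messages gives a lower bound on the free energy. An $n$-dimensional positive subspace of $H$ supplies a good enough splitting.
2. By (6), expectation propagation is, to first order, gradient descent on $G$ in the indefinite metric $D$. At a stable fixed point, the Hessian has the signature of the metric.

Heskes and Zoeter ask whether their result extends to general networks, with both loops and projection. For parallel updates with a common step size it does, by the same proof.

Let variable $i$ have its own exponential family and occur in $d_i\ge2$ potentials $\psi_a$. Variables that occur only once need no messages, like $\mathbf x_T$ above. With $\theta_{ai}$ the message from $a$ to $i$, put $\gamma_i=\sum_a\theta_{ai}$ and

$$p_a^\theta=\frac{\psi_a}{Z_a}\exp\sum_i(\gamma_i-\theta_{ai})^\top\mathbf f_i,\qquad \mathbf g_i(\gamma_i-\theta_{ai}+\tilde\theta_{ai})=\langle\mathbf f_i\rangle_{p_a^\theta}.$$

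The constraints are $\langle\mathbf f_i\rangle_{\hat p_a}=\langle\mathbf f_i\rangle_{q_i}$, and the one-variable terms in $F$ and $G$ get the weight $d_i-1$. Identity (5) still holds, because $\sum_a(\gamma_i-\theta_{ai})=(d_i-1)\gamma_i$, and $G$ is still concave for fixed $\gamma$. The gradient becomes

$$\frac{\partial G}{\partial\theta_{ai}}=\sum_{b\ne a}\Big[\mathbf g_i(\gamma_i)-\mathbf g_i(\gamma_i-\theta_{bi}+\tilde\theta_{bi})\Big],$$

with $b$ running over the other potentials that contain $i$. So (6) holds with

$$D=\bigoplus_i\,(\mathbf 1\mathbf 1^\top-I_{d_i})\otimes C_i .$$

The matrix $\mathbf 1\mathbf 1^\top-I_{d_i}$ has one eigenvalue $d_i-1$, and its other eigenvalues are $-1$. Hence $D$ is nonsingular with exactly $n=\dim\gamma$ positive eigenvalues, and Sections 3.2 and 3.3 apply with $\alpha+\beta$ read as $\gamma$. In particular, this recovers the results of Heskes (2002) and Watanabe and Fukumizu (2011) that stable fixed points of discrete and Gaussian loopy belief propagation are local minima.

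The chain structure was used only in Section 3.4, to keep the eigenvalues real. We make no claim about sequential updates on graphs with loops.
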